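# Sticking, Trapping and Escape: How Long Centered Noise Can Hold SGD at a Critical Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long Stochastic Gradient Descent (SGD) with a small constant step $\varepsilon$ can stay near a one-dimensional critical point that is not a minimum and at which $K\ge2$ derivatives of the loss vanish. Dudukalov et al. (2025) bounded this time from below for regularly varying and for finite-variance noise. We prove matching upper bounds, which confirms their hypothesis on the order of the passage time through an inflection point. At a maximum, no noise law exceeds their finite-variance scale $\varepsilon^{-2K/(K+1)}$.

At an inflection point, centered heavy-tailed noise can hold SGD far longer. Under a moment of order $p\in(1,2)$, the worst-case time has the exact order
$$\big(\varepsilon\ln(1/\varepsilon)\big)^{-\frac{p}{p-1}\cdot\frac{K}{K+1}}.$$
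Under a first moment alone, the time is always $e^{o(1/\varepsilon)}$, and every such time is reached along a sequence of step sizes. In the plane, equally long trapping occurs at the strict global maximum of a polynomial.

## 1 Introduction

Heavy-tailed gradient noise is often credited with helping SGD to leave poor regions of the loss landscape (Şimşekli et al., 2019). For local minima and regularly varying noise, the effect is well understood: exit times are polynomial in the inverse step size, whereas Gaussian noise needs exponential time (Wang et al., 2021; Wang & Rhee, 2025). We show that at critical points which are not minima, heavy tails can have the opposite effect, and we find its exact extent.

The object of study is the recursion
$$x_k^\varepsilon=x_{k-1}^\varepsilon-\varepsilon f'(x_{k-1}^\varepsilon)+\varepsilon\xi_k,\qquad x_0^\varepsilon=x_0,\tag{1}$$
where the $\xi_k$ are independent copies of a centered random variable $\xi$. Suppose that the first nonzero derivative of $f$ at a critical point has order $K+1$. Dudukalov et al. (2025, Section 2.2) proved that SGD started there stays close to it for
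$$\varepsilon^{-\frac{\alpha K}{K-1+\alpha}}\qquad\text{or}\qquad\varepsilon^{-\frac{2K}{K+1}}\tag{2}$$
steps, up to slowly varying factors. The first scale applies to regularly varying tails of index $\alpha\in(1,2)$, and the second to finite variance. They checked sharpness for a quadratic maximum. They left it as a hypothesis that (2) is also the time needed to pass through an inflection point.

We ask how far these sticking times can be increased. Under the original assumptions, the exponents in (2) cannot be increased at all. At a maximum, the second exponent is the largest possible over all noise laws. One might expect the same at an inflection point, since in (2) heavier tails give shorter times. This is false. Over laws with a finite $p$-th moment, $1<p<2$, the largest exponent is
$$\frac{p}{p-1}\cdot\frac{K}{K+1},$$
which tends to infinity as $p\downarrow1$.

The mechanism is as follows. Add to Gaussian noise a variable that almost always equals $b>0$ and is centered by a negative outlier of probability about $1/n$. The added variable has $L^p$ norm about $bn^{1-1/p}$. Until the outlier arrives, SGD sees the loss $f(x)-bx$. This tilt merely moves a maximum, but it turns an inflection point into a well of depth about $b^{(K+1)/K}$. The well retains the iterates for $n$ steps if its depth is a large multiple of $\varepsilon\ln n$.

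The main work is to prove that no other law does better. For arbitrary centered noise, we bound the passage time by the reciprocal of one lower-tail probability of the random walk $\xi_1+\dots+\xi_n$, times an explicit factor. Four estimates of that probability then give all our upper bounds at inflection points.

Section 2.1 treats the optimality of (2), Section 2.2 the worst case at an inflection point, and Section 2.3 maxima in the plane. Section 3 discusses earlier work. All proofs are in the appendices.

## 2 Main Results

Place the critical point at $0$ and let $K\ge2$. We assume that for some $0<a\le A$ and $\Delta>0$, one of the following conditions holds on $[-\Delta,\Delta]$.

**[Inf]** $K$ is even and $ax^K\le f'(x)\le Ax^K$.

**[Max]** $K$ is odd, $f'(0)=0$ and $ax^{K-1}\le-f''(x)\le Ax^{K-1}$.

Up to reflection, these conditions cover every critical point of a $C^{K+1}$ function that is not a minimum and whose first nonzero derivative has order $K+1$. The noise always satisfies $\mathbb E\xi=0$ and $\mathbb P(\xi\ne0)>0$. Define
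$$N^\varepsilon=\inf\{n\ge0:|x_n^\varepsilon|>\Delta\},\qquad T(\varepsilon)=\sup_{|x_0|\le\Delta}\mathbb EN^\varepsilon .$$
We write $H(v)=\mathbb P(|\xi|>v)$, $F(-v)=\mathbb P(\xi\le-v)$ and $p'=p/(p-1)$. The sign $\asymp$ means that the ratio of the two sides stays between positive constants for all small $\varepsilon$.

### 2.1 Optimality of the Known Time Scales

The two classes of noise considered by Dudukalov et al. (2025) are the following. They also require balanced tails in the first class, which we do not need.

**[H₁]** $H$ is regularly varying with index $-\alpha$, where $\alpha\in(1,2)$.

**[H₂]** $\mathbb E\xi^2<\infty$.

Both time scales can be expressed through the function
$$G(v)=\mathbb E\min\{\xi^2/v,\ |\xi|\},\qquad v>0,$$
used by Klass (1980). It is continuous, positive and nonincreasing, it tends to $0$, and $vG(v)$ is nondecreasing. Put $M=2^{K+2}K/a$, and define $u_\varepsilon$ and $h(\varepsilon)$ by
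$$(\varepsilon u_\varepsilon)^K=MG(u_\varepsilon),\qquad h(\varepsilon)=u_\varepsilon/G(u_\varepsilon).\tag{3}$$

Under [H₂], $G(v)\sim\mathbb E\xi^2/v$, so $h(\varepsilon)\asymp\varepsilon^{-2K/(K+1)}$. Under [H₁], Karamata's theorem (Bingham et al., 1987) gives
$$G(v)\sim\frac{\alpha}{(2-\alpha)(\alpha-1)}\,vH(v).\tag{4}$$
In that case $h(\varepsilon)$ is the first expression in (2) times a slowly varying function.

**Theorem 2.1.** *Assume [Inf] or [Max], and assume [H₁] or [H₂].*

1. *We have $T(\varepsilon)\asymp h(\varepsilon)$. For $x_0=0$, the variables $\ln(N^\varepsilon/h(\varepsilon))$ are tight as $\varepsilon\downarrow0$.*
2. *Under [Inf], the same tightness holds for each fixed $x_0\in[0,\Delta)$, and $\mathbb P(x^\varepsilon_{N^\varepsilon}<-\Delta)\to1$.*

**Theorem 2.2.** *Under [Max], every noise law satisfies $T(\varepsilon)=O(\varepsilon^{-2K/(K+1)})$.*

**Remark 2.3.** By Theorem 2.1, the sticking theorems of Dudukalov et al. can be improved by at most a slowly varying factor, for every $K\ge2$. This remains true if their shrinking neighborhood is replaced by a fixed one. Part 2 proves their hypothesis on the order of the passage time.

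### 2.2 Trapping at an Inflection Point

Assume [Inf] throughout this section. All step sizes and starting points share the same sequence $(\xi_k)$.

We call a function $\bar n(\varepsilon)\ge1$ a *sticking horizon* of a noise law if there is a deterministic sequence $\varepsilon_j\to0$ with the following property. Almost surely, for all large $j$,
$$N^\varepsilon>\bar n(\varepsilon_j)\quad\text{for all }\varepsilon\le\varepsilon_j\text{ and all }x_0\in[0,\Delta/2].$$
This implies $T(\varepsilon_j)\ge(1-o(1))\bar n(\varepsilon_j)$.

#### 2.2.1 Finite Moment of Order $p$

For $1<p<2$, set
$$\Theta_p(\varepsilon)=\Big(\varepsilon\ln\frac1\varepsilon\Big)^{-\frac{p'K}{K+1}}.$$
Let $\mathcal P_p$ be the class of centered laws with $\mathbb E|\xi|\ge1/2$ and $\|\xi\|_p\le2$. The first inequality excludes vanishing noise.

**Theorem 2.4.** *Let $1<p<2$.*

1. *We have $\sup_{\mathcal P_p}T(\varepsilon)\asymp\Theta_p(\varepsilon)$. For each small $\varepsilon$, this order is attained by a standard Gaussian variable plus an independent two-valued variable.*
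2. *Each fixed law with $\mathbb E|\xi|^p<\infty$ satisfies $T(\varepsilon)=o(\Theta_p(\varepsilon))$.*
3. *Each function $\bar n(\varepsilon)=o(\Theta_p(\varepsilon))$ is a sticking horizon of some fixed law with $\mathbb E|\xi|^p<\infty$.*

| Index $\alpha$ or $p$ | Under [H₁] | Under [H₂] | Worst case with a $p$-th moment |
|:-:|:-:|:-:|:-:|
| 1.8 | 9/7 | 4/3 | 3/2 |
| 1.5 | 6/5 | 4/3 | 2 |
| 1.2 | 12/11 | 4/3 | 4 |

*Table 1. The exponent of $1/\varepsilon$ in the exit time for $f(x)=x^3/3$.*

#### 2.2.2 Finite First Moment

**Theorem 2.5.** *Every noise law satisfies $\varepsilon\ln T(\varepsilon)\to0$. Conversely, each function with $\varepsilon\ln\bar n(\varepsilon)\to0$ is a sticking horizon of some noise law.*

#### 2.2.3 Tails Between Two Power Laws

The next result measures what is lost when regular variation is relaxed. Let $1<\alpha<2$ and $\alpha\le\beta<\infty$. Let $\mathcal P_{\alpha,\beta}$ be the class of centered laws for which there are $c_1,c_2>0$ with
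$$F(-v)\ge c_1v^{-\beta},\qquad H(v)\le c_2v^{-\alpha}\qquad(v\ge1).$$

**Theorem 2.6.** *We have*
$$\max_{\mathcal P_{\alpha,\beta}}\ \limsup_{\varepsilon\downarrow0}\frac{\ln T(\varepsilon)}{\ln(1/\varepsilon)}=\gamma,\qquad\text{where}\quad\frac1\gamma=\frac1{K\alpha'}+\frac1{\min\{\beta,\alpha'\}}.$$

For a fixed law, the long times in Theorems 2.4 and 2.6 can occur only along a sequence of step sizes.

**Proposition 2.7.** *If $\mathbb E|\xi|^p<\infty$ for some $p>1$, then $\liminf_{\varepsilon\downarrow0}\varepsilon^{2K/(K+1)}T(\varepsilon)<\infty$.*

**Remark 2.8.**

1. At $\beta=\alpha$, the exponent $\gamma$ equals $\alpha K/(K-1+\alpha)$, as in (2). It increases strictly with $\beta$ until $\beta=\alpha'$, where it reaches the exponent of $\Theta_\alpha$.
2. In the examples for Theorems 2.4(3) and 2.5, the inflection point attracts SGD from a fixed distance, as a minimum would. If $l_j\le\bar n(\varepsilon_j)$ and $\varepsilon_jl_j\to\infty$, then $x_{l_j}^{\varepsilon_j}\to0$ almost surely, uniformly over $x_0\in[0,\Delta/2]$.
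3. The noise in those examples is a standard Gaussian variable plus an independent perturbation. The $L^p$ norm of the perturbation can be made arbitrarily small, with $p=1$ in Theorem 2.5.
4. For $p<(2K+2)/(K+2)$, the time $\Theta_p$ exceeds $\varepsilon^{-2}$. The latter is the order of the time that Gaussian noise needs to leave an interval on which the loss is constant.

### 2.3 Trapping at a Maximum in the Plane

Theorem 2.2 does not extend to higher dimensions. Consider (1) in $\mathbb R^d$, with $\nabla f$ in place of $f'$.

**Theorem 2.9.** *Let $f$ be $C^2$ near $0\in\mathbb R^d$, with $\nabla f(0)=0$. Suppose that $0$ is a limit of points at which $\nabla^2f$ is positive definite. Let $\bar n(\varepsilon)\ge1$ satisfy $\varepsilon\ln\bar n(\varepsilon)\to0$. Then there are a centered noise law, step sizes $\varepsilon_j\to0$ and deterministic starting points $x_0^{\varepsilon_j}\to0$ such that*
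$$\max_{k\le\bar n(\varepsilon_j)}|x_k^{\varepsilon_j}|\to0\quad\text{almost surely}.$$
*The noise is a standard Gaussian vector plus an independent vector.*

**Corollary 2.10.** *The conclusion of Theorem 2.9 holds for*
$$f(x,y)=-(y-x^2)^4+x^6(y-x^2)^2-x^{12}.$$
*The origin is the only critical point of this polynomial, and it is a strict global maximum.*

## 3 Related work and discussion

**Dynamics near degenerate critical points.** The closest work is Dudukalov et al. (2025). The scales (2) and the passage-time question come from that paper, and the lower bounds in Theorem 2.1 adapt its induction. Ramaswamy & Solanki (2026) give polynomial escape bounds at degenerate saddles for square-integrable noise with injected Rademacher perturbations. For urn processes, whose steps decrease, Pemantle (1991) studied convergence to points where the drift touches zero without changing sign. Our steps are constant, and the trap is created by the noise law.

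**Diffusion approximation.** For Brownian noise, Giacomin & Merle (2015) obtained limit laws and sharp tail estimates for transit and exit times at non-hyperbolic fixed points. Hathcock & Sethna (2021) describe the scaling across a saddle-node bifurcation, and Billings et al. (2010) study switching near bifurcations under Poisson noise. Each of these works prescribes the type of noise. Theorem 2.1 agrees with the Brownian scale, while Theorems 2.4–2.6 find the worst case over a class of laws.

**Rare outliers.** That a centered random walk can look biased for a long time goes back to Feller's (1945) unfavorable fair game. Rare outliers also underlie the exponent $p/(p-1)$ in oracle lower bounds (Nemirovski & Yudin, 1983). Recent results for unmodified SGD under moment assumptions include Fatkhullin et al. (2025), Liu (2026) and Wu (2026). Their nonconvex guarantees measure the gradient norm, which is already small for a trajectory trapped at an inflection point.

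**Tools.** The estimates of $\mathbb E|\xi_1+\dots+\xi_n|$ in Lemmas A.1 and A.2 are crude forms of those of Klass (1980). The antichain argument in Lemma A.5 is due to Erdős (1945), and was applied to monotone functions of general independent variables by Aizenman et al. (2009).

## 4 Conclusion

The exponents of Dudukalov et al. are optimal under their assumptions, and their finite-variance scale bounds the exit time from a one-dimensional maximum for every noise law. At an inflection point, the assumptions on the noise are essential. The exact limit is $\Theta_p(\varepsilon)$ under a moment of order $p\in(1,2)$, and $e^{o(1/\varepsilon)}$ under a first moment. We have not identified limit laws or leading constants, and in higher dimensions we prove only a lower bound.

## A Technical Results and Proofs

This appendix collects the lemmas. Appendices B, C and D apply them to Sections 2.1, 2.2 and 2.3.

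Write $S_n=\xi_1+\dots+\xi_n$ and $m=\mathbb E|\xi|$. We abbreviate $x_k=x_k^\varepsilon$, $N=N^\varepsilon$, $T=T(\varepsilon)$, $u=u_\varepsilon$ and $h=h(\varepsilon)$, and we put $\lambda=uG(u)$. In one dimension we always assume $\varepsilon A\Delta^{K-1}\le1$. Under [Inf], this gives
$$0\le x-\varepsilon f'(x)\le x\qquad(0\le x\le\Delta).\tag{5}$$

From (3),
$$G(u)=M^{-\frac1{K+1}}(\varepsilon\lambda)^{\frac K{K+1}},\qquad h=M^{\frac2{K+1}}\lambda^{-\frac{K-1}{K+1}}\varepsilon^{-\frac{2K}{K+1}},\qquad u^{K+1}=M\lambda\varepsilon^{-K}.\tag{6}$$
If $\varepsilon^K\le MG(1)$, then $u\ge1$, and so $\lambda\ge G(1)\ge m^2/(1+m)$. The last step uses $\min\{t^2,t\}\ge t^2/(1+t)$ and Jensen's inequality. Consequently, as $\varepsilon\downarrow0$,
$$u\to\infty,\qquad G(u)\to0,\qquad\varepsilon u\to0,\qquad h\to\infty,\qquad h=O(\varepsilon^{-\frac{2K}{K+1}}).\tag{7}$$
Since $G(v)\le v^{1-p}\,\mathbb E|\xi|^p$ for $1\le p\le2$, these relations hold uniformly over $\mathcal P_p$.

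We use the following classical facts.

- **Marcinkiewicz–Zygmund inequality** (Chow & Teicher, 1997, Section 10.3). There is an absolute $c_0\in(0,1]$ with $\mathbb E|S_n|\ge c_0\,\mathbb E(\sum_{k\le n}\xi_k^2)^{1/2}$.
- **Inequality of von Bahr & Esseen (1965).** For centered i.i.d. summands and $1\le p\le2$, we have $\mathbb E|S_n|^p\le2n\,\mathbb E|\xi|^p$.
- **Sperner's theorem.** An antichain of subsets of an $i$-element set has at most $\binom{i}{\lfloor i/2\rfloor}\le2^i/\sqrt{i+1}$ members.
- **Hoeffding's lemma.** If $\mathbb EY=0$ and $|Y|\le D$, then $\mathbb Ee^{\theta Y}\le e^{\theta^2D^2/2}$.

### A.1 Estimates for the Random Walk

**Lemma A.1.** *For integrable i.i.d. summands, centered or not, for every $v>0$ and every event $E$,*
$$\mathbb E\big[|S_n-\mathbb ES_n|;E\big]\le\sqrt{nvG(v)\,\mathbb P(E)}+2nG(v).$$

*Proof.* Split each summand according to whether $|\xi_k|\le v$, and center both parts. The sum of the small parts has variance at most $nvG(v)$. The sum of the large parts has $L^1$ norm at most $2nG(v)$. Apply the Cauchy–Schwarz inequality to the first sum. ∎

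In particular, for centered noise,
$$\mathbb E|S_n|\le(\sqrt s+2s)\,u\qquad\text{whenever }n\le sh.\tag{8}$$

**Lemma A.2.** *Put $\Lambda=16/c_0$. If $n\ge\Lambda^2h$, then $\mathbb E[|S_n|;S_n\le-3u]\ge u$.*

*Proof.* Let $R=(\sum_{k\le n}\xi_k^2)^{1/2}$ and $\rho=\mathbb ER>0$. Let $R_k$ be defined as $R$, with $\xi_k$ omitted. Then $R\le|\xi_k|+R_k$, the variable $R_k$ is independent of $\xi_k$, and $\mathbb ER_k\le\rho$. With $0/0=0$, conditional Jensen's inequality gives
$$\rho=\sum_{k\le n}\mathbb E\frac{\xi_k^2}{R}\ge n\,\mathbb E\frac{\xi^2}{|\xi|+\rho}\ge\frac n2G(\rho).$$
If $\rho\le\Lambda u$, then $G(\rho)\ge G(\Lambda u)\ge G(u)/\Lambda$, and the display yields $\rho\ge\Lambda u/2$. So $\rho\ge\Lambda u/2$ in all cases, and $\mathbb E|S_n|\ge8u$.

Since $S_n$ is centered, its negative part has mean at least $4u$. The event $\{S_n>-3u\}$ contributes at most $3u$ to this mean. ∎

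### A.2 Upper Bounds on the Exit Time

**Lemma A.3.** *Under [Inf], there is $C=C(K)$ such that for every noise law and every $n\ge1$,*
$$T\le C\,\frac{n+h}{\mathbb P(S_n\le-3u)}.$$

*Proof.* Put $z_k=x_k/(\varepsilon u)$, so that $z_{k+1}=z_k-f'(x_k)/u+\xi_{k+1}/u$. Let
$$W(z)=\int_{-\infty}^z\frac{ds}{1+s^K}.$$
Then $0<W\le4$, $0<W'\le1$ and $|W''|\le K$. Hence $|W(z+t)-W(z)-tW'(z)|\le K\min\{t^2,|t|\}$. As $\xi$ is centered,
$$\mathbb EW(z+\xi/u)\le W(z)+K/h\qquad(z\in\mathbb R).\tag{9}$$

Now let $|x|\le\Delta$, and suppose that $z=x/(\varepsilon u)$ satisfies $|z|\ge1$. Then
$$f'(x)/u\ge t:=aMz^K/h=a\varepsilon|x|^{K-1}|z|,$$
and $t\le|z|$. Therefore
$$W(z)-W\big(z-f'(x)/u\big)\ge\frac{t}{1+2^Kz^K}\ge\frac{aM}{2^{K+1}h}=\frac{2K}h.\tag{10}$$

Let $\sigma$ be the first time at which $|x_k|>\Delta$ or $|z_k|<1$. By (9) and (10), $W(z_{k\wedge\sigma})+(K/h)(k\wedge\sigma)$ is a supermartingale. Thus $\mathbb E\sigma\le2h$. Define $\kappa\in(0,1/2)$ by $1-2\kappa=W(-2)/W(-1)$, and let $n_1=\lceil2h/\kappa\rceil$. From every starting point, $\mathbb P(\sigma>n_1)\le\kappa$.

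We follow the trajectory through three stages.

1. From any starting point, with probability at least $1/2$, it exits or enters $\{|z|<1\}$ within $n_1$ steps.
2. Suppose that $|z_0|<1$. Since $f'\ge0$, we have $z_k\le z_0+S_k/u$ for $k\le N$. On $\{S_n\le-3u\}$, either $N\le n$ or $z_n<-2$.
3. Suppose that $z_0<-2$. Optional stopping gives $\mathbb P(|z_\sigma|<1)\le W(-2)/W(-1)=1-2\kappa$. Hence $\mathbb P(N\le n_1)\ge\kappa$.

By the strong Markov property, $\mathbb P(N\le n+2n_1)\ge\frac\kappa2\mathbb P(S_n\le-3u)$ from every starting point. Applying this to consecutive blocks of length $n+2n_1$ proves the lemma. ∎

**Lemma A.4.** *Assume [Inf], $h\ge1$ and $G(u)\le m/76$. Put $c_*=1/(8\Lambda^2)$ and $n_*=\lceil\Lambda^2h\rceil$. The following bounds hold with $C=C(K)$.*

*(i) If $L\ge1$ and $G(Lu)\le c_*G(u)$, then $T\le CLh$.*

*(ii) For $1<p\le2$, we have $T\le C\big(\mathbb E|S_{n_*}|^p/n_*\big)^{1/(p-1)}\big(2\Lambda^2/G(u)\big)^{p'}$.*

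*(iii) $T\le C/F(-4u)$.*

*(iv) $T\le Ch\exp(1444\,\lambda/m^2)$.*

By (7), the hypotheses hold for all small $\varepsilon$, and they do so uniformly over $\mathcal P_p$.

*Proof.* In each part we choose $n$, bound the probability of $E=\{S_n\le-3u\}$ from below, and apply Lemma A.3.

(i) Take $n=n_*\le2\Lambda^2h$. Then $nG(Lu)\le u/4$. Lemma A.2 and Lemma A.1 with $v=Lu$ give
$$u\le\tfrac u2\sqrt{L\,\mathbb P(E)}+\tfrac u2 .$$
Thus $\mathbb P(E)\ge1/L$.

(ii) Take $n=n_*$. Lemma A.2 and Hölder's inequality give $u\le\|S_n\|_p\,\mathbb P(E)^{1/p'}$. Since $1+p'/p=p'$,
$$\frac n{\mathbb P(E)}\le\Big(\frac{\mathbb E|S_n|^p}n\Big)^{1/(p-1)}\Big(\frac nu\Big)^{p'}.$$
Finally, $n/u\le2\Lambda^2/G(u)$.

(iii) Take $n=\lceil h/16\rceil$. The events
$$\{\xi_i\le-4u,\ \ S_n-\xi_i\le u,\ \ \xi_k>-4u\text{ for all }k\le n\text{ with }k\ne i\},\qquad i\le n,$$
are disjoint subsets of $E$. By (8), $\mathbb P(S_{n-1}>u)\le3/8$. Also $(n-1)F(-4u)\le(n-1)G(u)/u\le1/16$. By independence, $\mathbb P(E)\ge nF(-4u)/2$.

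(iv) Take $n=\lceil h\rceil\le2h$ and $\theta=19u/(nm)\le1/4$. Let $\varphi(t)=\operatorname{sgn}t-\mathbb E\operatorname{sgn}\xi$. Then $|\varphi|\le2$, $\mathbb E\varphi(\xi)=0$ and $\mathbb E\xi\varphi(\xi)=m$. Define a probability measure by
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{k\le n}\big(1-\theta\varphi(\xi_k)\big).$$
Under $\mathbb Q$, the first $n$ summands are i.i.d., their function $G$ is at most $3/2$ times the original one, and $S_n$ has mean $-19u$. Lemma A.1 gives
$$\mathbb E_{\mathbb Q}|S_n+19u|\le(\sqrt3+6)u\le8u,$$
so $\mathbb Q(E)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbb P(E)(1+4\theta^2)^n\le\mathbb P(E)\exp(1444\,\lambda/m^2),$$
where we used $u^2/n\le\lambda$. ∎

For maxima, let $\xi'$ be an independent copy of $\xi$ and put $\pi(r)=\mathbb P(|\xi-\xi'|\ge r)$.

**Lemma A.5.** *Under [Max], there is $C=C(a,K)$ such that for all $0<r\le v$,*
$$T\le C\Big(\varepsilon^{-K}v^{1-K}+\frac{v^2}{r^2\pi(r)}\Big).$$

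*Proof.* Extend $f'$ continuously by constants outside $[-\Delta,\Delta]$. This does not affect $N$. The map $\Phi(x)=x-\varepsilon f'(x)$ then satisfies $\Phi(x)-\Phi(y)\ge x-y$ for all $x\ge y$. If both points lie in $[-\Delta,\Delta]$, then
$$\Phi(x)-\Phi(y)\ge x-y+a_1\varepsilon(x-y)^K,\qquad a_1=2^{1-K}a/K.$$

*Separation.* Run two trajectories with the same noise, and let $0<D\le2\Delta$. While both stay in $[-\Delta,\Delta]$, a distance of at least $D$ grows to at least $2D$ within $2/(a_1\varepsilon D^{K-1})$ steps. Sum over $D=2^i\varepsilon v$. Two trajectories that start at least $\varepsilon v$ apart cannot both stay in $[-\Delta,\Delta]$ for
$$n_1=\lceil4\varepsilon^{-K}v^{1-K}/a_1\rceil$$
steps.

Given $\xi_{n+1},\dots,\xi_{n+n_1}$, the positions at time $n$ that survive $n_1$ further steps therefore lie in an interval of length $\varepsilon v$. These variables are independent of $x_n$, so
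$$\mathbb P(N>n+n_1)\le\sup_z\mathbb P(x_n\in[z,z+\varepsilon v]).\tag{11}$$

*Anti-concentration.* Generate each $\xi_k$ by drawing two independent copies of $\xi$ and choosing the larger or the smaller with a fair coin. Let $I$ be the set of $k\le n$ for which the two copies differ by at least $r$. Condition on all the pairs and on the coins outside $I$.

Now $x_n$ is a function of the subset of $I$ on which the larger copy is chosen. Adding an element to this subset increases $x_n$ by at least $\varepsilon r$. So the subsets that put $x_n$ in a given half-open interval of length $\varepsilon r$ form an antichain. By Sperner's theorem, that interval has conditional probability at most $(|I|+1)^{-1/2}$.

The variable $|I|$ is binomial, so $\mathbb E(|I|+1)^{-1}\le1/(n\pi(r))$. The interval in (11) is covered by at most $2v/r$ half-open intervals of length $\varepsilon r$. Hence the right side of (11) is at most $2v/(r\sqrt{n\pi(r)})$. For $n=\lceil16v^2/(r^2\pi(r))\rceil$, this is at most $1/2$ from every starting point, and $T\le2(n+n_1)$. ∎

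### A.3 Construction of Traps

The first lemma is deterministic.

**Lemma A.6.** *Assume [Inf]. Let $b,w>0$ and $0<R\le\Delta/4$ satisfy $2b\le aR^K$ and $A(\varepsilon w)^K\le b/2$. Suppose that*
$$|S_l-S_k-b(l-k)|\le\tfrac b2(l-k)+w\qquad(0\le k<l\le n).\tag{12}$$
*Then for all $x_0\in[0,\Delta/2]$ and all $l\le n$,*
$$-R\le-\varepsilon w\le x_l\le\max\{3R,\ x_0+R-\varepsilon l\,aR^K/4\}.\tag{13}$$
*In particular, $N>n$.*

*Proof.* The hypotheses give $\varepsilon w\le R$ and $2\varepsilon b\le\varepsilon aR^K\le R$. We use induction on $l$, the case $l=0$ being clear. By the induction hypothesis, all iterates before time $l$ lie in $[-\varepsilon w,3\Delta/4]$.

For the lower bound, let $k<l$ be the last index with $x_k\ge0$. For $k<i<l$ we have $x_i\in[-\varepsilon w,0)$, so $f'(x_i)\le b/2$. By (5) and (12),
$$x_l\ge\varepsilon(S_l-S_k)-\tfrac12\varepsilon b(l-k-1)\ge-\varepsilon w.$$

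For the upper bound, suppose first that $x_k\le R$ for some $k<l$, and take the last such $k$. Then $f'(x_k)\ge0$, and $f'(x_i)\ge2b$ for $k<i<l$. Hence
$$x_l\le R+\varepsilon\big(\tfrac32b(l-k)+w\big)-2\varepsilon b(l-k-1)\le R+\varepsilon w+2\varepsilon b\le3R.$$
If there is no such $k$, then
$$x_l\le x_0+\varepsilon w+\varepsilon l\big(\tfrac32b-aR^K\big)\le x_0+R-\varepsilon l\,aR^K/4.\qquad∎$$

**Lemma A.7.** *Let $\eta_1,\dots,\eta_n$ be i.i.d., and let $\theta,b>0$ satisfy $\mathbb Ee^{\pm\theta\eta_1}\le e^{\theta b/2}$. Put $w=3\theta^{-1}\ln n$. With probability at least $1-2/n$,*
$$|\eta_{k+1}+\dots+\eta_l|\le\tfrac b2(l-k)+w\qquad(0\le k<l\le n).$$

*Proof.* By the exponential Markov inequality, each pair $(k,l)$ and each sign fails with probability at most $e^{-\theta w}=n^{-3}$. There are at most $2n^2$ such choices. ∎

The last lemma puts infinitely many outliers into a single law.

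**Lemma A.8.** *Let $p\ge1$, and let $Z\in L^p$ be a centered random vector. Let $n_j\ge2^j$ be nondecreasing integers, and let $\delta_j$ be vectors with $\sum_j2^j|\delta_j|n_j^{1-1/p}<\infty$. Put $q_j=2^{-j}/n_j$. Take Bernoulli$(q_j)$ variables $B_j$, independent of each other and of $Z$. Then*
$$\xi=Z+\sum_{j\ge1}\delta_j(1-B_j/q_j)\tag{14}$$
*is centered and lies in $L^p$. Define*
$$b_j=\sum_{i\ge j}\delta_i,\qquad Y_j=\sum_{i<j}\delta_i(1-B_i/q_i),\qquad D_j=\sum_{i<j}|\delta_i|/q_i.$$
*Then $Y_j$ is centered and $|Y_j|\le D_j$. For independent copies indexed by $k$, almost surely for all large $j$,*
$$\xi_k=b_j+Z_k+Y_{j,k}\qquad(1\le k\le n_j).\tag{15}$$

*Proof.* The $j$-th term of the series is centered. Its $L^p$ norm is at most $2|\delta_j|q_j^{1/p-1}\le2^{j+1}|\delta_j|n_j^{1-1/p}$, so the series converges absolutely in $L^p$. The bound on $Y_j$ follows from $|1-B_i/q_i|\le1/q_i$.

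Equality (15) can fail only if $B_{i,k}=1$ for some $i\ge j$ and $k\le n_j$. This has probability at most $n_j\sum_{i\ge j}q_i\le2^{1-j}$, and the Borel–Cantelli lemma applies. ∎

Note that $D_j$ depends only on the parameters with indices below $j$. This allows us to choose them recursively.

## B Optimality of the Known Time Scales

*Proof of Theorem 2.2.* The noise is not constant, so $\pi(r)>0$ for some $r>0$. Apply Lemma A.5 with this $r$ and $v=\varepsilon^{-K/(K+1)}$. ∎

*Proof of Theorem 2.1.* We first show that $T=O(h)$. Under [H₁] or [H₂], $G$ is regularly varying with a negative index. So there is a fixed $L$ with $G(Lv)\le c_*G(v)$ for all large $v$, and Lemma A.4(i) settles the case [Inf].

The case of [Max] and [H₂] is Theorem 2.2. Under [Max] and [H₁], relation (4) gives
$$\pi(u)\ge H(2u)(1-H(u))\asymp G(u)/u=1/h.$$
Also $\varepsilon^{-K}u^{1-K}=h/M$. Lemma A.5 with $r=v=u$ gives $T=O(h)$. In all cases, Markov's inequality now yields $\mathbb P(N>sh)\le C/s$.

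For the lower bounds, let $0<s\le1/(2AM)$ and $n=\lfloor sh\rfloor$. By Doob's inequality and (8), the event $E=\{\max_{k\le n}|S_k|\le u/4\}$ has probability at least $1-4(\sqrt s+2s)$. Take $\varepsilon$ so small that $\varepsilon u<\Delta-x_0$. Under either assumption on $f$,
$$n|f'(x)|\le shA(\varepsilon u)^K\le u/2\qquad(|x|\le\varepsilon u).$$
If $x_0=0$, induction shows that on $E$ we have $|x_l|\le3\varepsilon u/4$ for all $l\le n$.

Now assume [Inf] and $x_0\in[0,\Delta)$. On $E$, for $l\le n\wedge N$, we have $x_l\le x_0+\varepsilon S_l<\Delta$. We also have $x_l\ge-\varepsilon u$, by induction. Indeed, if $k<l$ is the last index with $x_k\ge0$, then (5) gives
$$x_l\ge\varepsilon(S_l-S_k)-\varepsilon u/2\ge-\varepsilon u.$$

In both cases, $\mathbb P(N\le sh)\le4(\sqrt s+2s)$. This proves the tightness claims and the lower bound on $T$.

Finally, under [Inf], an exit to the right by time $sh$ requires $\varepsilon\max_{k\le sh}S_k>\Delta-x_0$. So for every $s>0$,
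$$\mathbb P(x_N>\Delta)\le\frac Cs+\frac{(\sqrt s+2s)\,\varepsilon u}{\Delta-x_0}.$$
Let $\varepsilon\downarrow0$ and then $s\to\infty$. ∎

## C Trapping at an Inflection Point

### C.1 Upper Bounds

*Theorem 2.4, parts 1 and 2.* Since $p'>2$, we can fix $\chi>0$ with
$$\frac{2K}{K+1}+\frac{1444\chi}{m^2}<\frac{p'K}{K+1}.$$
For the class $\mathcal P_p$, choose $\chi$ with $1/2$ in place of $m$.

If $\lambda\le\chi\ln(1/\varepsilon)$, then Lemma A.4(iv) and (7) give
$$T\le C\varepsilon^{-2K/(K+1)-1444\chi/m^2}=o(\Theta_p).$$
If $\lambda>\chi\ln(1/\varepsilon)$, then (6) gives $G(u)^{-p'}\le C\Theta_p$. By Lemma A.4(ii),
$$T\le C\big(\mathbb E|S_{n_*}|^p/n_*\big)^{1/(p-1)}\,\Theta_p.$$
By the von Bahr–Esseen inequality, the expression in parentheses is at most $2^{p+1}$ on $\mathcal P_p$. This proves the upper bound in part 1.

For a fixed law, that expression tends to $0$. To see this, split the summands at a level $v$ and center both parts:
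$$\|S_n\|_p\le v\sqrt n+2(2n)^{1/p}\,\|\xi\mathbf 1_{\{|\xi|>v\}}\|_p .$$
Divide by $n^{1/p}$, let $n\to\infty$, and then let $v\to\infty$. Since $n_*\to\infty$, part 2 follows. ∎

*Theorem 2.5, first claim.* Lemma A.4(iv) gives $0\le\ln T\le C\ln(1/\varepsilon)+C\lambda$. By (7), $\varepsilon\lambda=\varepsilon u\,G(u)\to0$. ∎

*Theorem 2.6, upper bound.* Let $1<p<\alpha$, so that $\mathbb E|\xi|^p<\infty$. Lemma A.4(ii) gives $G(u)\le CT^{-1/p'}$. Since $\lambda\ge G(1)$, it follows that $1/u=G(u)/\lambda\le CT^{-1/p'}$. Lemma A.4(iii) gives $1/u\le CT^{-1/\beta}$. Therefore
$$\varepsilon=\frac{(MG(u))^{1/K}}u\le C\,T^{-\frac1{Kp'}-\frac1{\min\{\beta,p'\}}}.$$
Take logarithms, let $\varepsilon\downarrow0$, and then let $p\uparrow\alpha$. ∎

*Proposition 2.7.* We may assume $p\le2$. Choose $L>1$ with $L^{1-p}<c_*$. Suppose that $G(Lv)>c_*G(v)$ for all $v\ge v_0$. Then $G(L^kv_0)\ge c_*^kG(v_0)$ for all $k$, which contradicts $G(v)=O(v^{1-p})$.

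So $G(Lv)\le c_*G(v)$ for arbitrarily large $v$. Each such $v$ equals $u_\varepsilon$ for $\varepsilon=(MG(v))^{1/K}/v$. Apply Lemma A.4(i) and (7) along these step sizes. ∎

### C.2 Lower Bounds

*Theorem 2.4, part 1.* Let $c\in(0,1]$ and set
$$n=\lfloor c\,\Theta_p(\varepsilon)\rfloor,\qquad q=\frac1{4n},\qquad b=(2A)^{\frac1{K+1}}(3\varepsilon\ln n)^{\frac K{K+1}}.$$
Let $\xi=Z+b(1-B/q)$, where $Z$ is standard Gaussian and $B$ is an independent Bernoulli$(q)$ variable. Then
$$\|b(1-B/q)\|_p\le2b(4n)^{1/p'}\le Cc^{1/p'},$$
with $C$ independent of $c$ and of small $\varepsilon$. Fix $c$ so that the right side is at most $1$. By Jensen's inequality, $\mathbb E|\xi|\ge\mathbb E|Z|>1/2$. So the law of $\xi$ lies in $\mathcal P_p$.

With probability at least $3/4$, we have $\xi_k=b+Z_k$ for all $k\le n$. Lemma A.7 applies to the $Z_k$ with $\theta=b$. Hence (12) holds with $w=3\ln n/b$, with probability at least $3/4-2/n$.

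Here $A(\varepsilon w)^K=b/2$ and $b\to0$. Lemma A.6 with $R=\Delta/4$ gives $T\ge n/2$ for all small $\varepsilon$. ∎

*Theorem 2.4, part 3, and Theorem 2.5, second claim.* Put $p=1$ in the second case. Replacing $\bar n$ by $\lceil\max\{\bar n,1/\varepsilon\}\rceil$ preserves the hypothesis, so we may assume that $\bar n$ is integer-valued and tends to infinity. In both cases,
$$\big(\varepsilon\ln\bar n(\varepsilon)\big)^{\frac K{K+1}}\ \bar n(\varepsilon)^{1-1/p}\to0.\tag{16}$$

We use (14) with $Z$ standard Gaussian. Suppose that the parameters with indices below $j$ have been chosen, and put $s_j=1+D_j^2$. By (16), we can choose $\varepsilon_j\le1/j$ so small that
$$n_j:=\bar n(\varepsilon_j)\ge\max\{2^j,n_{j-1}\},\qquad\delta_j:=(js_j\varepsilon_j\ln n_j)^{\frac K{K+1}}\le4^{-j}n_j^{-(1-1/p)},$$
where $n_0=1$. Lemma A.8 then applies, and $\delta_j\le b_j\to0$.

Put $\theta_j=\delta_j/s_j$. By Hoeffding's lemma,
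$$\mathbb Ee^{\pm\theta_j(Z+Y_j)}\le e^{\theta_j^2s_j/2}\le e^{\theta_jb_j/2}.$$
Since $\sum_j2/n_j<\infty$, we can combine Lemma A.7, the Borel–Cantelli lemma and (15). Almost surely, for all large $j$, condition (12) holds with $n=n_j$, $b=b_j$ and $w=w_j:=3s_j\ln n_j/\delta_j$.

For large $j$ and all $\varepsilon\le\varepsilon_j$,
$$A(\varepsilon w_j)^K\le A(3/j)^K\delta_j\le b_j/2.$$
Thus, for each fixed $R\le\Delta/4$, Lemma A.6 applies for all large $j$. It does so simultaneously for all $\varepsilon\le\varepsilon_j$ and all $x_0\in[0,\Delta/2]$. So $\bar n$ is a sticking horizon.

Since $R$ is arbitrary, (13) also proves Remark 2.8(2). Deleting finitely many terms of the series (14) does not affect the argument for large $j$, which proves Remark 2.8(3). ∎

*Theorem 2.6, lower bound.* If $\beta>\alpha'$, then $\mathcal P_{\alpha,\alpha'}\subset\mathcal P_{\alpha,\beta}$, and both classes have the same $\gamma$. So we may assume $\alpha\le\beta\le\alpha'$.

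Let $Z$ be symmetric, with $\mathbb P(|Z|>v)=v^{-\beta}$ for $v\ge1$. Choose increasing integers $n_j$ and numbers $\delta_j$ recursively, so that
$$\ln n_j\ge\max\{4^j,D_j\},\qquad\delta_j=4^{-j}n_j^{-1/\alpha'}.$$
Define $\xi$ by (14). Lemma A.8 applies with $p=1$, and its proof shows that $\xi-Z\in L^\alpha$. Hence $H(v)=O(v^{-\alpha})$. Also $\xi\le Z+b_1$, so $F(-v)\ge\frac12(v+b_1)^{-\beta}$ for $v\ge1$. The law therefore belongs to $\mathcal P_{\alpha,\beta}$.

Put $v_j=(2^jn_j)^{1/\beta}$. Since $n_j\mathbb P(|Z|>v_j)=2^{-j}$, almost surely for all large $j$ we have $|Z_k|\le v_j$ for all $k\le n_j$. In (15) we may then replace $Z+Y_j$ by the centered variable
$$\eta^{(j)}=Z\mathbf 1_{\{|Z|\le v_j\}}+Y_j.$$
It satisfies
$$|\eta^{(j)}|\le v_j+D_j=n_j^{1/\beta+o(1)},\qquad\sigma_j^2:=\mathbb E(\eta^{(j)})^2\le n_j^{\max\{2/\beta-1,\,0\}+o(1)}.$$

Define $1/\theta_j=\max\{v_j+D_j,\ 2\sigma_j^2/\delta_j\}$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives
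$$\mathbb Ee^{\pm\theta_j\eta^{(j)}}\le e^{\theta_j^2\sigma_j^2}\le e^{\theta_jb_j/2}.$$
We have $1/\alpha'\le1/\beta$ and $2/\beta-1+1/\alpha'=2/\beta-1/\alpha\le1/\beta$. It follows that
$$w_j:=3\theta_j^{-1}\ln n_j=n_j^{1/\beta+o(1)}.$$

Finally, set $\varepsilon_j=\delta_j^{1/K}/(jw_j)=n_j^{-1/\gamma+o(1)}$. Then $A(\varepsilon_jw_j)^K\le b_j/2$ for large $j$. As in the preceding proof, Lemmas A.7 and A.6 show that almost surely $N^{\varepsilon_j}>n_j$ for all large $j$, starting from $x_0=0$. Hence $T(\varepsilon_j)\ge\varepsilon_j^{-\gamma+o(1)}$. ∎

## D Trapping at a Maximum in the Plane

*Proof of Theorem 2.9.* As before, we may assume that $\bar n$ is integer-valued and tends to infinity. Choose points $z_j\to0$ at which the Hessian is positive definite and $|\nabla f(z_j)|\le4^{-j}$. Choose $r_j\in(0,1/j]$ and $\kappa_j\in(0,1]$ so that
$$\kappa_jI\preceq\nabla^2f(x)\preceq\kappa_j^{-1}I\qquad\text{for }|x-z_j|\le r_j.$$

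We use (14) with $p=1$, a standard Gaussian vector $Z$, and $\delta_j=\nabla f(z_j)-\nabla f(z_{j+1})$. Then $b_j=\nabla f(z_j)$. Given $n_1,\dots,n_{j-1}$, put $s_j=1+D_j^2$. Since $\varepsilon\ln\bar n(\varepsilon)\to0$, we can choose $\varepsilon_j\le\kappa_j/(2j)$ so small that $n_j:=\bar n(\varepsilon_j)\ge\max\{2^j,n_{j-1}\}$ and
$$n_j\exp\Big(d-\frac{\kappa_jr_j^2}{2s_j\varepsilon_j}\Big)\le2^{-j}.\tag{17}$$

Fix $j$ and drop it from the notation. Consider SGD started at $z$ and driven by $b+\eta_k$, where $\eta_k=Z_k+Y_k$. Let $\sigma$ be its first time with $|x_k-z|>r$. Put $y_k=(x_k-z)/\varepsilon$ and $\tau=\varepsilon\kappa\le1/2$. On $\{\sigma>k\}$, the Hessian bounds give
$$y_{k+1}=v_k+\eta_{k+1},\qquad v_k=y_k-\nabla f(x_k)+\nabla f(z),\qquad|v_k|\le(1-\tau)|y_k|.$$

Hoeffding's lemma gives $\mathbb Ee^{\langle\theta,\eta\rangle}\le e^{s|\theta|^2/2}$. Let $\nu=\tau/(2s)$, and let $\Gamma$ be an independent standard Gaussian vector. For every $v\in\mathbb R^d$,
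$$\mathbb Ee^{\nu|v+\eta|^2}=\mathbb Ee^{\sqrt{2\nu}\langle\Gamma,v+\eta\rangle}\le\mathbb Ee^{\sqrt{2\nu}\langle\Gamma,v\rangle+\nu s|\Gamma|^2}=(1-\tau)^{-d/2}e^{\nu|v|^2/(1-\tau)}.$$
So $U_k=e^{\nu|y_k|^2}\mathbf 1_{\{\sigma\ge k\}}$ satisfies
$$\mathbb EU_{k+1}\le e^{d\tau}\,\mathbb EU_k^{1-\tau}\le e^{d\tau}(\mathbb EU_k)^{1-\tau}.$$
Since $U_0=1$, induction gives $\mathbb EU_k\le e^d$ for all $k$. Therefore $\mathbb P(\sigma=k)\le\exp(d-\nu r^2/\varepsilon^2)$, and (17) gives $\mathbb P(\sigma\le n_j)\le2^{-j}$.

By the Borel–Cantelli lemma, almost surely for all large $j$, this auxiliary trajectory stays within $r_j$ of $z_j$ for $n_j$ steps. By (15), it coincides during those steps with SGD driven by $(\xi_k)$. Since $|z_j|+r_j\to0$, the theorem follows. ∎

*Proof of Corollary 2.10.* Write $f(x,y)=-Q(x,t)$, where $t=y-x^2$ and
$$Q(x,t)=t^4-x^6t^2+x^{12}=\big(t^2-\tfrac12x^6\big)^2+\tfrac34x^{12}.$$
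Then $Q>0$ away from the origin, and $xQ_x+3tQ_t=12Q$. So the origin is the only critical point of $f$, and it is a strict global maximum.

Let $J$ be the Jacobian matrix of $(x,y)\mapsto(x,t)$, which is invertible. The chain rule gives
$$\nabla^2f=J^{\top}\begin{pmatrix}2Q_t-Q_{xx}&-Q_{xt}\\-Q_{xt}&-Q_{tt}\end{pmatrix}J.$$
On the curve $t=-x^3/3$, the middle matrix equals
$$\begin{pmatrix}\frac{28}{27}x^9+O(x^{10})&-4x^8\\-4x^8&\frac23x^6\end{pmatrix}.$$
Its determinant is $\frac{56}{81}x^{15}+O(x^{16})$. Hence it is positive definite for all small $x>0$, and Theorem 2.9 applies. ∎
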